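# Feedback Stabilization of Production Plans with Active Queues: The Sharp Asymptotics of the Critical Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $m\ge2$ processors, each described by a transport equation (PDE) fed by a queue (ODE). A linear boundary feedback $G$, with negative release commands backlogged, is used to track a production plan in which queues fill and empty. Without queues it suffices that the scaled Euclidean norm $\rho_2(G)$ is below one. We show that this criterion fails with queues and determine what replaces it. Consider all plans whose average loads stay strictly between zero and capacity and whose rates have uniformly bounded variation on unit intervals. The largest bound on $\rho_2(G)$ that guarantees exponential convergence to every such plan, from bounded sets of initial data, is $(1+o(1))\,\pi/(2\ln m)$. The proof uses a Lyapunov functional built from truncated variations. We also characterize the matrices whose integrated outflow error is bounded uniformly over plans, and we obtain mesh-independent decay of the queue errors for the upwind discretization.

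## 1 Introduction

High-volume production is commonly modeled by transport equations for the processors [2], coupled through ordinary differential equations for the queues [10]. Baumgärtner, Göttlich and Knapp [6] closed such a system by feeding outflows back to inflows through a matrix $G$, with the aim of stabilizing it in bottleneck situations. They treat serial lines and steady states with empty queues. Once the queues have drained, their Lyapunov inequality becomes, for suitable weights, the dissipativity condition of Coron, Bastin and d'Andréa-Novel [8],
$$\rho_2(G):=\inf\{\|DGD^{-1}\|_2:\ D\text{ positive diagonal}\}<1. \tag{1.1}$$

Under a varying load the queues need not drain for good, because the desired trajectory itself contains recurring bottlenecks. In a linear model this makes no difference, since the deviation from any trajectory solves the same equation. We ask how small $\rho_2(G)$ must be when queues are present.

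Let $\kappa_m$ be the largest bound on $\rho_2(G)$ that guarantees stabilization of every regular plan. Here a plan has average loads strictly between zero and capacity, regularity is a bound on the local variation of its rates, and negative release commands are backlogged. Stabilization means exponential convergence in the norm of [6], uniformly on bounded sets of initial data. Our main result is that, for all velocities and capacities,
$$\kappa_m=\frac{\pi}{2\ln m}\Big(1+O\big((\ln m)^{-1/2}\big)\Big),\qquad \kappa_2=\frac1{\sqrt2}. \tag{1.2}$$
Thus no fixed safety margin in (1.1) protects networks of all sizes.

We also prove two exact criteria in terms of $\rho(|G|)$, the spectral radius of the matrix of absolute values. For an arbitrary $G$, the integrated outflow error is bounded by a plan-independent multiple of the initial error if and only if $\rho(|G|)<1$. For forward routing combined with negative backward feedback, the same condition is necessary and sufficient for stabilizing every regular plan.

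The condition $\rho(|G|)<1$ is classical for hyperbolic systems [4] and asynchronous iterations [7]. For linear feedback it is also the flux-independent condition in the recent global results for steady states of scalar conservation laws [5]. It yields only $\kappa_m\ge m^{-1/2}$. Coron and Nguyen [9] showed that state-dependent speeds can separate pulses that would otherwise cancel, so that (1.1) does not imply $C^1$-stability. One of our constructions uses queues for the same purpose. The other realizes a Gauss–Seidel sweep. It draws on the Stein–Rosenberg argument [16] and on the logarithmic norm of triangular truncation [1, 13], whose relevance to such sweeps is known from [14].

Our Lyapunov functional integrates the truncated variation of [12]. It belongs to the interpolation scale between bounded variation and boundedness studied by Pisier and Xu [15]. Logarithmic estimates for the Euclidean structure of these spaces go back to their work, and related decompositions by amplitude appear in [11]. For (1.2) we need the sharp leading constant, which we prove directly.

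Section 2 introduces the model and its discretization. Section 3 develops the Lyapunov functional, proves stability and constructs the destabilizing plans. In Section 4 we carry the decay estimate over to the numerical scheme, in the spirit of [3, 6].

## 2 Model Equations and Numerical Discretization

There are $m\ge2$ processors of length $l$, with velocities $v_e>0$ and capacities $\mu_e>0$. Put $T_e=l/v_e$, $\overline T=\max_eT_e$ and $\underline T=\min_eT_e$. As in [6], the fluxes $f_e$ and queue loads $q_e$ satisfy
$$
\begin{aligned}
&\partial_tf_e+v_e\partial_xf_e=0\quad(0<x<l),\qquad f_e(t,0)=g_{out,e}(t),\\
&\dot q_e=g_{in,e}-g_{out,e},\qquad
g_{out,e}=\begin{cases}\min\{g_{in,e},\mu_e\},&q_e=0,\\ \mu_e,&q_e>0.\end{cases}
\end{aligned}\tag{2.1}
$$
Initial data are measurable, with $0\le f_e(0,\cdot)\le\mu_e$ and $q_e(0)\ge0$.

**Definition 2.1.** A *plan* is a solution $(f^*,q^*)$ of (2.1) for a bounded inflow $g^*_{in}\ge0$ such that, for some $\delta,\sigma>0$ and all $e$, we have $q_e^*(0)\le\sigma$ and
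$$\delta(t-s)-\sigma\le\int_s^tg^*_{in,e}\le(\mu_e-\delta)(t-s)+\sigma\qquad(0\le s\le t). \tag{2.2}$$
The plan is *regular* if the total variations of $g^*_{in}$ and $g^*_{out}$ on $[t,t+1]$ are bounded uniformly in $t$.

Every bounded nonnegative periodic inflow with means in $(0,\mu_e)$ defines a plan. We write $\Delta$ for the deviation from the plan, so that $\Delta f=f-f^*$. Given $G\in\mathbb R^{m\times m}$, the commanded inflow is
$$u(t)=g^*_{in}(t)+G\,\Delta f(t,l). \tag{2.3}$$
The matrix $G$ contains both routing and control, and its entries may have either sign. A negative command cannot be executed. It is recorded in a backlog $p_e$ and deducted from later commands:
$$p_e(t)=\max_{0\le s\le t}\Big(-\int_s^tu_e\Big),\qquad g_{in,e}=u_e+\dot p_e. \tag{2.4}$$
Then $g_{in,e}\ge0$, and $g_{in,e}=0$ wherever $p_e>0$. As long as $u\ge0$, we simply have $g_{in}=u$.

For a given inflow, the queue equation has the unique solution $q_e(t)=X_e(t)-\min\{0,\min_{s\le t}X_e(s)\}$, where $X_e(t)=q_e(0)+\int_0^t(g_{in,e}-\mu_e)$. The closed loop is therefore uniquely solvable by steps of length $\underline T$. All rates are bounded, and $p,q$ are Lipschitz.

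For the discretization, take $N$ cells of width $h=l/N$ and a time step $\tau$ with $\lambda_e:=v_e\tau/h\le1$. For $0\le j<N$, the scheme is
$$
\begin{aligned}
f^{k+1}_{e,j}&=(1-\lambda_e)f^k_{e,j}+\lambda_ef^k_{e,j-1},& f^k_{e,-1}&=g^k_{out,e},\\
q_e^{k+1}&=q_e^k+\tau(g^k_{in,e}-g^k_{out,e}),& g^k_{out,e}&=\min\{\mu_e,\ g^k_{in,e}+q^k_e/\tau\}.
\end{aligned}\tag{2.5}
$$
This is the upwind–Euler scheme of [6], with the outflow limited so that queues stay nonnegative. The *discrete plan* solves (2.5) for the cell averages of the planned inflow and initial data. The discrete feedback is
$$u^k=g^{*,k}_{in}+G\,\Delta f^k_{\cdot,N-1},\qquad g^k_{in,e}=(u_e^k-p^k_e/\tau)^+,\qquad p_e^{k+1}=(p_e^k-\tau u_e^k)^+,\quad p^0=0. \tag{2.6}$$

## 3 Feedback Stabilization for the Continuous System

### 3.1 Lyapunov Stability

We measure the initial error by the amount of misplaced material,
$$E_0=\sum_e\Big(|\Delta q_e(0)|+\frac1{v_e}\|\Delta f_e(0,\cdot)\|_{L^1}\Big).$$
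For vectors, $|\cdot|$ is the Euclidean norm.

**Definition 3.1.** The matrix $G$ *stabilizes* a plan if for every $R>0$ there are $C,\eta>0$ such that all solutions of (2.1), (2.3), (2.4) with $E_0\le R$ satisfy
$$\|\Delta f(t,\cdot)\|_{L^2}^2+|\Delta q(t)|^2\le Ce^{-\eta t}E_0\qquad(t\ge0). \tag{3.1}$$
For given $l,v_e,\mu_e$, the *critical gain* $\kappa_m$ is the supremum of all $\kappa$ such that every $G$ with $\rho_2(G)<\kappa$ stabilizes every regular plan.

**Remark 3.1.** The constants must depend on $R$, because a queue drains at rate at most $\mu_e$. The first power of $E_0$ appears because shifting the end of a busy period by $\varepsilon$ can produce a flux error with squared $L^2$-norm of order $\varepsilon$.

For a real function $X$ on $I\subset\mathbb R$ and $c\ge0$, define
$$\mathrm{TV}^c_I(X)=\sup_{t_0<\dots<t_n\text{ in }I}\ \sum_{i=1}^n\big(|X(t_i)-X(t_{i-1})|-c\big)^+,\qquad \|X\|_I^2=2\int_0^\infty \mathrm{TV}_I^c(X)\,dc. \tag{3.2}$$
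Thus $\mathrm{TV}^0=\mathrm{TV}$ is the total variation. For $\mathbb R^m$-valued $X$, put $\|X\|_I^2=\sum_e\|X_e\|_I^2$. We omit $I$ when it is the whole domain, and $\operatorname{osc}_IX$ denotes the diameter of $X(I)$. The Lyapunov functional will be a weighted version of $\|W\|_{[t,\infty)}$, where $W$ is the cumulative outflow error.

**Lemma 3.1.**

(a) $\|\cdot\|$ is a seminorm, possibly infinite, and satisfies Minkowski's integral inequality. It does not increase under a nondecreasing change of time. For scalar $X$, we have $\operatorname{osc}X\le\|X\|\le\mathrm{TV}(X)$.

(b) If $X$ is locally absolutely continuous, then $\|X\|^2\le4\int|X||X'|$. If $X$ is a step function with successive values $b_i$, then $\|X\|^2\le4\sum_i|b_i|^2$.

*Proof.* The definition gives
$$\mathrm{TV}^{c+c'}(X+Y)\le \mathrm{TV}^c(X)+\mathrm{TV}^{c'}(Y). \tag{3.3}$$
Hence $\|X+Y\|^2\le\|X\|^2/\theta+\|Y\|^2/(1-\theta)$ for $0<\theta<1$. Optimizing $\theta$ gives the triangle inequality, and homogeneity follows by scaling $c$.

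By monotone convergence, $\|X\|_I$ is the supremum of $\|X\|_S$ over finite $S\subset I$. This reduces Minkowski's inequality to finite dimensions. The statement on time changes is immediate, and the last bounds follow from $(\operatorname{osc}X-c)^+\le\mathrm{TV}^c(X)\le(\mathrm{TV}(X)-c)^+$.

For (b) it suffices to treat scalar $X$. The function $X^c=\operatorname{sgn}(X)(|X|-c/2)^+$ is within $c/2$ of $X$, so $\mathrm{TV}^c(X)\le\mathrm{TV}(X^c)$. In the two cases, the right side is at most $\int|X'|\mathbf 1_{|X|>c/2}$ and $2\sum_i(|b_i|-c/2)^+$, respectively. Now integrate in $c$. ∎

The next lemma will show that queues do not increase the seminorm.

**Lemma 3.2.** Let $Y,Z$ be real Lipschitz functions on $[0,\infty)$ with $\dot Y(Z-Y)\ge0$ a.e., or sequences with $(Y^{k+1}-Y^k)(Z^{k+1}-Y^{k+1})\ge0$.

(a) If $Z-Y$ takes a nonpositive and a nonnegative value on $[s,s']$, then $\|Y\|_{[s',t]}\le\|Z\|_{[s,t]}$ for $t\ge s'$.

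(b) For all $t$, we have $\|Y\|_{[0,t]}\le|Z(0)-Y(0)|+\|Z\|_{[0,t]}$.

Both statements also hold for $\mathrm{TV}$.

*Proof.* If $r<r'$ and $Y(r)<Y(r')$, then $Z\ge Y(r')$ somewhere in $(r,r']$. Indeed, at the first time after $r$ at which $Y\ge Y(r')$, we must have $Z\ge Y$. Otherwise $Y$ could not have increased just before that time. The symmetric observation holds for decreases.

For (a), take $t_0<\dots<t_n$ in $[s',t]$. Since $r\mapsto(r-c)^+$ is superadditive on $[0,\infty)$, we may assume that the increments of $Y$ are nonzero and alternate in sign, say starting with a positive one. The observation gives $r_i\in(t_{i-1},t_i]$ with $Z(r_i)\ge Y(t_i)$ for odd $i$ and $Z(r_i)\le Y(t_i)$ for even $i\ge2$.

Choose $r\in[s,s']$ with $Z(r)\le Y(r)$. If $Y(r)\le Y(t_0)$, put $r_0=r$. Otherwise the observation gives $r_0\in(r,t_0]$ with $Z(r_0)\le Y(t_0)$. In both cases the increments of $Z$ along $r_0<\dots<r_n$ dominate those of $Y$ in absolute value. This proves the inequality for every $\mathrm{TV}^c$.

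For (b), replace the single value $Z(0)$ by $Y(0)$. The observation remains valid, and the seminorm changes by at most $|Z(0)-Y(0)|$. Now use the argument for (a) with $s=s'=0$. ∎

It remains to estimate the effect of multiplication by $G$. The constant $2/\pi$ comes from the following lemma. Write $M_r\xi(s)=r^{-1}\int_{s-r/2}^{s+r/2}\xi$. In the rest of this subsection, $C$ denotes absolute constants.

**Lemma 3.3.** Let $\xi:\mathbb R\to\mathbb R^m$ be bounded, measurable, and constant near each of $\pm\infty$. Let $0<r_1\le r_2$, and suppose that
$$\int|\xi(s+r)-\xi(s)|^2ds\le(r+r_1)\Omega\qquad(0<r\le r_2). \tag{3.4}$$
Then
$$\|M_{r_1}\xi-M_{r_2}\xi\|\le\Big(\frac2\pi\ln\frac{r_2}{r_1}+C\Big)\sqrt\Omega.$$

*Proof.* Away from zero, the unitary Fourier transform $\hat\xi$ is a function, and the left side of (3.4) equals $\int4\sin^2(r\zeta/2)|\hat\xi|^2d\zeta$. Averaging over shifts in $(0,r)$ gives
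$$\int\min\{1,r^2\zeta^2\}\,|\hat\xi|^2d\zeta\le Cr\Omega\qquad(r_1\le r\le r_2). \tag{3.5}$$
Put
$$\chi(s)=\frac{\sin(s/2)}{s/2},\qquad \psi(s)=\frac4\pi\int_{|s|}^\infty\frac{\sin^2(t/2)}{t^2}\,dt.$$
The multiplier of $M_r$ is $\chi(r\zeta)$. Since $\psi(0)=1$, we have $|\chi(s)-\psi(s)|\le C\min\{|s|,|s|^{-1}\}$. Define real $L^2$-functions $R_r$ and $\varphi_r$ by
$$\hat R_r=(\chi-\psi)(r\zeta)\,\hat\xi,\qquad \hat\varphi_r=\frac2\pi\sin\Big(\frac{r|\zeta|}2\Big)\hat\xi.$$
Comparing multipliers gives the following identity between continuous functions:
$$M_{r_1}\xi-M_{r_2}\xi=R_{r_1}-R_{r_2}+\int_{r_1}^{r_2}M_r\varphi_r\,\frac{dr}r.$$
By (3.5), $\|R_r\|_{L^2}^2\le Cr\Omega$ and $\|R_r'\|^2_{L^2}\le C\Omega/r$. Lemma 3.1(b) then gives $\|R_r\|^2\le C\Omega$.

The function $M_r\varphi_r$ is the average, over $\theta\in[0,r)$, of the step functions taking the value $\varphi_r(\theta+ir)$ on the interval of length $r$ centered at $\theta+ir$, $i\in\mathbb Z$. Lemma 3.1, the Cauchy–Schwarz inequality and (3.4) yield
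$$\|M_r\varphi_r\|\le\frac2r\int_0^r\Big(\sum_i|\varphi_r(\theta+ir)|^2\Big)^{1/2}d\theta\le\frac2{\sqrt r}\|\varphi_r\|_{L^2}\le\frac2\pi\Big(1+\frac{r_1}{r}\Big)^{1/2}\sqrt\Omega.$$
Integration against $dr/r$ finishes the proof. ∎

**Theorem 3.4.** There is an absolute constant $C_*$ such that, with $\Gamma_m=\frac2\pi\ln m+C_*\sqrt{\ln m}$,
$$\|GX\|\le\Gamma_m\|G\|_2\,\|X\|$$
for all $G\in\mathbb R^{m\times m}$, all $\mathbb R^m$-valued Lipschitz functions $X$ on an interval, and all $\mathbb R^m$-valued sequences $X$.

*Proof.* The linear interpolant of a sequence is the average of $t\mapsto X^{\lfloor t+\theta\rfloor}$ over $\theta\in[0,1)$, so it has the same seminorm. By monotone convergence it therefore suffices to treat Lipschitz functions on $[0,T]$.

Assume $\|G\|_2=1$. Put $Y=GX$ and $d=\operatorname{osc}Y\le\|X\|$. We may assume $d>0$. Set
$$K=e^{\sqrt{\ln m}}\ge2,\qquad n=\Big\lceil\frac{\ln m}{2\ln K}\Big\rceil+1,\qquad a_j=dK^{-j}.$$
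Thus $K^{n-1}\ge\sqrt m$. For $j\ge0$, we measure the oscillations of $Y$ in the $j$-th amplitude band by
$$\Phi_j(r)=\big(\min\{r,a_{j-1}\}^2-a_j^2\big)^+,\qquad \omega_j(t)=\sup\sum_i\Phi_j\big(|Y(t_i)-Y(t_{i-1})|\big),$$
where the supremum is over finite increasing sequences in $[0,t]$. Let $\Omega_j=\omega_j(T)+a_j^2$.

*Step 1: the total size of the bands.* Put $\alpha_j=a_j/\sqrt m$. For $b\in\mathbb R^m$,
$$\Phi_j(|Gb|)\le\Phi_j(|b|)\le\sum_e\big(\min\{|b_e|,a_{j-1}\}^2-\alpha_j^2\big)^+.$$
Since $r^2-\alpha_j^2=(r-\alpha_j)^2+2\alpha_j(r-\alpha_j)$, the $e$-th term is at most
$$2\int_{\alpha_j}^{a_{j-1}}(|b_e|-c)^+dc+4\int_{\alpha_j/2}^{\alpha_j}(|b_e|-c)^+dc.$$
Applying this to the increments of $X$ gives
$$\omega_j(T)\le\sum_e\Big(2\int_{\alpha_j}^{a_{j-1}}\mathrm{TV}^c(X_e)\,dc+4\int_{\alpha_j/2}^{\alpha_j}\mathrm{TV}^c(X_e)\,dc\Big).$$
Almost every $c$ lies in at most $n$ intervals of the first kind and at most one of the second. Also $\sum_{j\ge0}a_j^2\le2d^2$. Therefore
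$$\sum_{j\ge0}\Omega_j\le(n+4)\|X\|^2. \tag{3.6}$$

*Step 2: a single band.* The function $\omega_j$ is nondecreasing. It is Lipschitz because $\Phi_j$ and $Y$ are Lipschitz and $\Phi_j(0)=0$. Appending points to a partition shows that $\Phi_j(|Y(t)-Y(t')|)\le|\omega_j(t)-\omega_j(t')|$. Put $r_1=a_j^2$ and $r_2=a_{j-1}^2/2$. Since $r_2<a_{j-1}^2-a_j^2$, we obtain
$$|Y(t)-Y(t')|^2\le|\omega_j(t)-\omega_j(t')|+r_1\quad\text{whenever }|\omega_j(t)-\omega_j(t')|\le r_2. \tag{3.7}$$

We use $\omega_j$ as a new time variable. For $0\le s\le\omega_j(T)$, let $\xi(s)$ be the value of $Y$ at the first time when $\omega_j=s$. Extend $\xi$ by its endpoint values. For $r\le r_2$, the quantity $|\xi(s+r)-\xi(s)|^2$ vanishes unless $-r\le s\le\omega_j(T)$. By (3.7), it is at most $r_1$ plus the length of $[s,s+r]\cap[0,\omega_j(T)]$. Its integral is thus at most
$$r\omega_j(T)+r_1(\omega_j(T)+r)\le(r+r_1)\Omega_j,$$
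which is (3.4).

Define $Y^j=(M_{r_1}\xi)\circ\omega_j$ and $\tilde Y^j=(M_{r_2}\xi)\circ\omega_j$. From (3.7), and the resulting bound $|(M_r\xi)'|\le\sqrt{2/r}$ for $r_1\le r\le r_2$, we get
$$|Y^j-Y|\le2a_j,\quad |\tilde Y^j-Y|\le a_{j-1},\quad \int_0^T|(Y^j)'|\le\frac{2\Omega_j}{a_j},\quad \int_0^T|(\tilde Y^j)'|\le\frac{2\Omega_j}{a_{j-1}}. \tag{3.8}$$
Note that $Y^0$ is constant, since $\omega_0=0$.

For $j\ge1$ let $B^j=Y^j-Y^{j-1}$. Lemma 3.3 gives $\|Y^j-\tilde Y^j\|\le(\frac4\pi\ln K+C)\sqrt{\Omega_j}$. Lemma 3.1(b) and (3.8) give $\|\tilde Y^j-Y^{j-1}\|^2\le24(\Omega_j+\Omega_{j-1})$. Consequently,
$$\sum_{j\ge1}\|B^j\|^2\le\Big(\frac4\pi\ln K+C\Big)^2\sum_{j\ge0}\Omega_j. \tag{3.9}$$

*Step 3: summing the bands.* Given $c>0$, let $J$ be the least $j\ge0$ with $4a_j\le c$, and put $J'=(J-n)^+$. Write
$$Y=Y^{J'}+\sum_{J'<j\le J}B^j+(Y-Y^J).$$
The sum has at most $n$ terms, and the last term has oscillation at most $c$. By (3.3),
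$$\mathrm{TV}^{(n+1)c}(Y_e)\le\mathrm{TV}(Y_e^{J'})+\sum_{j\ge1}\mathrm{TV}^c(B^j_e).$$
The first term on the right vanishes if $J'=0$. If $J'=j\ge1$, then $c<4a_{j+n-1}\le4a_j/\sqrt m$, while $\sum_e\mathrm{TV}(Y^j_e)\le2\sqrt m\,\Omega_j/a_j$. Summing over $e$ and integrating in $c$ therefore yields
$$\|Y\|^2\le(n+1)\Big(16\sum_{j\ge1}\Omega_j+\sum_{j\ge1}\|B^j\|^2\Big).$$
Together with (3.6) and (3.9), this gives $\|Y\|\le(n+4)(\frac4\pi\ln K+C)\|X\|$. Finally, $n+4\le\frac12\sqrt{\ln m}+6$ and $\ln K=\sqrt{\ln m}$. ∎

### 3.2 Analytical Feedback Stabilization

We first control the queues and cumulative flows. The quadratic Lyapunov function for the fluxes used in [4, 6] then gives convergence in $L^2$.

**Theorem 3.5.** Assume that $\Gamma_m\rho_2(G)<1$ or $\rho(|G|)<1$.

(i) There are $C,c>0$, depending only on $G$, such that for every plan and all initial data,
$$|\Delta q(t)|+|p(t)|+\sup_{s\ge t}\Big|\int_t^s\Delta f(r,l)\,dr\Big|\le CE_0e^{-\nu t},\qquad \nu=\frac{c}{\overline T+(\sigma+E_0)/\delta}. \tag{3.10}$$

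(ii) The matrix $G$ stabilizes every regular plan.

*Proof.* Under the first assumption, choose a positive diagonal $D$ with $\Gamma_m\|DGD^{-1}\|_2<1$, and put $[X]_I=\|DX\|_I$. Under the second, choose a positive vector $d$ with $d^T|G|<d^T$, and put $[X]_I=\sum_ed_e\mathrm{TV}_I(X_e)$. In either case there is $\gamma\in[\frac12,1)$ with
$$[GX]_I\le\gamma[X]_I. \tag{3.11}$$

Let $W,Z,Y$ be the primitives of $\Delta f(\cdot,l)$, $\Delta g_{in}$, $\Delta g_{out}$ that vanish at zero. Then
$$Z=GW+p,\qquad \Delta q=\Delta q(0)+Z-Y,\qquad W_e(t)=W_e(\min\{t,T_e\})+Y_e((t-T_e)^+). \tag{3.12}$$
If $\Delta q_e>0$, then $g_{out,e}=\mu_e$. If $\Delta q_e<0$, then $g^*_{out,e}=\mu_e$. If $p_e>0$, then $g_{in,e}=0$. Hence
$$\dot Y_e\,\Delta q_e\ge0,\qquad -\dot Z_e\,p_e\ge0.$$
Lemma 3.2 therefore applies to the pairs $(Y_e,\,Z_e+\Delta q_e(0))$ and $(Z_e,\,(GW)_e)$.

*Step 1: a uniform bound.* The variation of $W_e$ on $[0,T_e]$ is at most $E_0$. For $I=[0,T]$, Lemma 3.2(b), (3.11) and (3.12) give
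$$[W]_I\le CE_0+[Y]_I,\qquad [Y]_I\le CE_0+[Z]_I,\qquad [Z]_I\le\gamma[W]_I.$$
These quantities are finite, so all three are at most $CE_0$, uniformly in $T$. In particular, $|Z|,|\Delta q|\le C_0E_0$ for some $C_0=C_0(G)$.

*Step 2: queues and backlogs empty regularly.* Put $L=3(\sigma+C_0E_0)/\delta$. Condition (2.2) implies $q_e^*\le2\sigma$. If $q_e>0$ on all of $[s,s+L]$, then
$$q_e(s+L)\le(2\sigma+C_0E_0)+(\sigma-\delta L+2C_0E_0)=0,$$
a contradiction. The same argument applies to $q_e^*$. If $p_e>0$ on $[s,s+L]$, then
$$0=\int_s^{s+L}g_{in,e}\ge\delta L-\sigma-2C_0E_0>0,$$
again a contradiction. Thus, on every closed interval of length $L$, the backlog $p_e$ has a zero, and $\Delta q_e$ takes a nonpositive and a nonnegative value.

*Step 3: decay of the Lyapunov functional.* Let $V(t)=[W]_{[t,\infty)}$. By Step 2 and Lemma 3.2(a),
$$[Y]_{[t+2L,\infty)}\le[Z]_{[t+L,\infty)}\le\gamma V(t). \tag{3.13}$$
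With (3.12), this gives $V(t+2L+\overline T)\le\gamma V(t)$. Together with Step 1, we conclude that the oscillations of $W,Y,Z$ on $[t,\infty)$ are at most $CE_0e^{-\nu t}$, with $\nu$ as in (3.10). By (3.12), the same holds for $p$ and $\Delta q$. By Step 2, the values $p_e(t)$ and $|\Delta q_e(t)|$ are bounded by these oscillations. This proves (i).

*Step 4: convergence of the fluxes.* We suppress the index $e$. A Lipschitz function has derivative zero a.e. on its zero set. Hence
$$g_{in}\dot p=0,\qquad(\mu-g_{out})\dot q=0,\qquad(\mu-g^*_{out})\dot q^*=0\quad\text{a.e.}$$
Expanding $\Delta u=\Delta g_{in}-\dot p$ and $\Delta g_{in}=\Delta g_{out}+\Delta\dot q$, we find
$$(\Delta u)^2\ge(\Delta g_{in})^2+2g^*_{in}\dot p,\qquad (\Delta g_{in})^2\ge(\Delta g_{out})^2+2(\mu-g^*_{out})\Delta\dot q-2\dot q^*\dot Y.$$
Thus $(\Delta g_{out,e})^2\le(G\Delta f(t,l))_e^2+Q_e$, where
$$Q_e=2\dot q_e^*\dot Y_e-2g^*_{in,e}\dot p_e-2(\mu_e-g^*_{out,e})\Delta\dot q_e.$$

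Both assumptions imply $\rho_2(G)<1$, since $\Gamma_m\ge1$ and $\rho_2(G)\le\rho(|G|)$, see [8]. Fix $R$, assume $E_0\le R$, and let $\nu_R$ be the rate in (3.10) with $R$ in place of $E_0$. Choose $D=\operatorname{diag}(d_e)>0$ and $0<\eta\le\nu_R/2$ with $\|DGD^{-1}\|_2^2\le e^{-\eta\overline T}$. The function
$$V_1(t)=\sum_e\frac{d_e^2}{v_e}\int_0^l\Delta f_e(t,x)^2e^{-\eta x/v_e}\,dx$$
is Lipschitz, and along characteristics we obtain
$$\dot V_1+\eta V_1=\sum_ed_e^2\big((\Delta g_{out,e})^2-e^{-\eta T_e}\Delta f_e(t,l)^2\big)\le\sum_ed_e^2Q_e.$$

Integration by parts gives $|\int_I\phi\dot X|\le(\sup_I|\phi|+\mathrm{TV}_I(\phi))\operatorname{osc}_IX$. We apply this on unit intervals to the three terms of $e^{\eta s}Q_e(s)$. Regularity of the plan and Step 3 yield
$$e^{\eta t}V_1(t)\le V_1(0)+C'E_0\sum_{k\ge0}e^{(\eta-\nu_R)k},$$
where $C'$ may depend on the plan and the network. Since $|\Delta f_e|\le\mu_e$, we also have $V_1(0)\le C'E_0$. Together with (3.10), this proves (3.1). ∎

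### 3.3 Destabilizing Plans and the Critical Gain

The following results hold for arbitrary fixed $l,v_e,\mu_e$. Put
$$\bar g=\max_e\sum_j|G_{ej}|,\qquad \alpha=\frac{\min_e\mu_e}{2+\bar g}.$$
In both constructions the planned inflows take the values $\mu_e\pm\alpha$, and $|\Delta f_e|\le\alpha$ on the time intervals used. Hence $u>0$ there, and the backlog plays no role.

**Theorem 3.6.** There is a constant $C$ with $\sum_e\int_0^\infty|\Delta f_e(t,l)|\,dt\le CE_0$ for all plans and all initial data if and only if $\rho(|G|)<1$. The equivalence remains true if only regular plans are considered.

*Proof.* Sufficiency is Step 1 of the preceding proof, with the total variation as seminorm.

For necessity, start from the steady plan $g^*_{in,e}=f^*_e=\mu_e-\alpha$, $q^*=0$. A *peak* on $[s,s']$ raises the planned inflow to $\mu_e+\alpha$ on the first half of this interval. The planned queue is then positive exactly on $(s,s')$.

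Suppose that an additional signed mass $\varepsilon M$ enters within $O(\varepsilon)$ of an interior point of a peak. For small $\varepsilon$, the queue then empties at $s'+\varepsilon M/\alpha$. Its outflow error is a pulse of height $\pm\alpha$ and mass $\varepsilon M$, which arrives at $x=l$ within $O(\varepsilon)$ of the time $s'+T_e$.

Fix $j$ and $n$. As initial error, place a pulse of height $\alpha$ and mass $E_0=\varepsilon$ in the middle of processor $j$. We keep a list of arrival times, starting with $T_j/2$, and repeat the following steps for the earliest untreated time $r\le(2n+1)\overline T$.

1. On every processor, place a peak with $r$ in its interior. Make it shorter than $\underline T$, disjoint from the peaks of earlier rounds, and free of other listed times.
2. Choose the right endpoints $s'_e$ so that the times $s_e'+T_e$ are distinct and not yet listed. Add these times to the list.

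Each new time exceeds $r+\underline T$ and lies beyond all peaks placed so far. The procedure is therefore well defined and finite. It produces a regular plan that does not depend on $\varepsilon$.

For small $\varepsilon$, every path $j=e_0,e_1,\dots,e_k$ with $k\le n$ gives a separate outflow pulse, of mass $\varepsilon G_{e_ke_{k-1}}\cdots G_{e_1e_0}$. Hence $C\ge\sum_{k\le n}\sum_e(|G|^k)_{ej}$ for all $j$ and $n$. This forces $\rho(|G|)<1$. ∎

The plans just constructed become more intricate as $n$ grows. If material is routed forward and the backward feedback is negative, a single periodic plan already prevents stabilization.

**Theorem 3.7.** Suppose that $G_{ej}\ge0$ for $j<e$ and $G_{ej}\le0$ for $j\ge e$. Then $G$ stabilizes every regular plan if and only if $\rho(|G|)<1$. More precisely, there is a regular plan of period $P=2m\overline T$ with the following properties.

(a) If $\rho(|G|)=1$, there are $2P$-periodic solutions, different from the plan and arbitrarily close to it.

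(b) If $\rho(|G|)>1$, there is $\varrho>0$ such that solutions with arbitrarily small $E_0$ reach $|\Delta q|\ge\varrho$.

*Proof.* By Theorem 3.5, only (a) and (b) remain to be shown. Write $G=G_L-G_U$, where $G_L\ge0$ is strictly lower triangular and $G_U\ge0$ is upper triangular. By continuity there is $\lambda\ge1$ with $\rho(G_L+\lambda^{-1}G_U)=1$. We take $\lambda=1$ in case (a), and necessarily $\lambda>1$ in case (b). Let $\xi\ge0$ be a corresponding Perron vector with $\max_e\xi_e=1$. Every multiple $b^n$ of the sequence $(-\lambda)^n\xi$, $n\in\mathbb Z$, satisfies
$$b_e^n=\sum_{j<e}G_{ej}b_j^n+\sum_{j\ge e}G_{ej}b_j^{n-1}. \tag{3.14}$$

*The plan.* Put $\ell=\underline T/3$ and $t_{n,e}=nP+2e\overline T$. Let $g^*_{in,e}=\mu_e+\alpha$ on $[t_{n,e},t_{n,e}+(P-\ell)/2)$ for every $n$, and $g^*_{in,e}=\mu_e-\alpha$ otherwise. The mean inflow is $\mu_e-\alpha\ell/P$, so (2.2) holds.

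The periodic queue $q_e^*$ vanishes on the intervals $[t_{n,e}-\ell,t_{n,e}]$, where $g^*_{out,e}=\mu_e-\alpha$. Between these intervals it is a tent with slopes $\pm\alpha$, and $g^*_{out,e}=\mu_e$. Set $f_e^*(t,x)=g^*_{out,e}(t-x/v_e)$.

*An exact solution.* Put $\varrho=\alpha\ell/(3+\bar g)$, and assume that $|b_e^n|\le\varrho$ for all $e$ and all $n\le n_0$. For $t\le t_{n_0,m}$, define $g_{out,e}=\mu_e-\alpha$ on the intervals $[t_{n,e}-\ell_{n,e},t_{n,e}]$, where
$$\ell_{n,e}=\ell-(b^n_e-b_e^{n-1})/\alpha\in(0,2\ell),$$
and $g_{out,e}=\mu_e$ elsewhere. Then $\Delta g_{out,e}$ has a primitive $Y_e$ that moves monotonically from $b_e^{n-1}$ to $b_e^n$ on $[t_{n,e}-2\ell,t_{n,e}]$ and is constant between these windows. Set
$$f_e(t,x)=g_{out,e}(t-x/v_e),\qquad Z_e(t)=\sum_jG_{ej}Y_j(t-T_j),\qquad q=q^*+Z-Y.$$
With $g_{in}=g^*_{in}+\dot Z$, the transport equation, the feedback law and the balance $\dot q=g_{in}-g_{out}$ hold. It remains to check the outflow rule in (2.1).

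Let $t\in[t_{n,e}-2\ell,t_{n,e}+\ell]$. Then every $t-T_j$ lies in $[t_{n,e}-2\overline T,t_{n,e}-2\ell]$. On this interval, $Y_j=b_j^n$ for $j<e$ and $Y_j=b_j^{n-1}$ for $j\ge e$. By (3.14), $Z_e(t)=b_e^n$. Hence $g_{in,e}=g^*_{in,e}$ for these $t$, and
$$q_e(t)=\alpha(t_{n,e}-\ell_{n,e}-t)^++\alpha(t-t_{n,e})^+.$$
This agrees with the outflow rule. At all other times, $q_e^*\ge\alpha\ell$ and $|Z_e-Y_e|\le(1+\bar g)\varrho<\alpha\ell$. So $q_e>0$ there, as required. We have constructed a solution, and it satisfies
$$|\Delta q_e(t_{n,e}-2\ell)|=|b^n_e-b_e^{n-1}|\ge|b_e^n|.$$

In case (a), take $b^n=\varepsilon(-1)^n\xi$ with $0<\varepsilon\le\varrho$. The construction is then valid for all times. In case (b), take $b^n=\varrho(-\lambda)^{n-n_0}\xi$. The initial error is $O(\lambda^{-n_0})$, and $|\Delta q|$ reaches $\varrho$ in round $n_0$. ∎

We can now determine the critical gain. Put
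$$\Lambda_m=\frac1m\sum_{k=1}^m\frac1{\sin\big(\pi(k-\frac12)/m\big)}.$$
This constant also occurs in the study of Hadamard multipliers [13]. Since $1/\sin s-1/s-1/(\pi-s)$ is bounded on $(0,\pi)$, we have $\Lambda_m=\frac2\pi\ln m+O(1)$.

**Theorem 3.8.** For all $m\ge2$ and all $l,v_e,\mu_e$,
$$\max\Big\{\frac1{\Gamma_m},\frac1{\sqrt m}\Big\}\le\kappa_m\le\frac1{\Lambda_m}<1.$$
In particular, (1.2) holds.

*Proof.* The Frobenius norm gives $\rho(|G|)\le\|DGD^{-1}\|_F\le\sqrt m\,\|DGD^{-1}\|_2$ for every positive diagonal $D$. Both lower bounds now follow from Theorem 3.5.

For the upper bound, consider
$$H_{ej}=\frac1{m\sin\big(\pi(e-j-\frac12)/m\big)}.$$
With $\theta_k=(2k+1)\pi/m$, summing a geometric series gives
$$\mathrm iH_{ej}=\frac1m\sum_{k=0}^{m-1}\exp\big(\mathrm i\theta_k(e-j-\tfrac12)\big).$$
The vectors $m^{-1/2}(\exp(\mathrm i\theta_kj))_{j=1}^m$ thus form an orthonormal eigenbasis, with eigenvalues of modulus one. So $H$ is orthogonal and $\rho_2(H)=1$.

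The matrix $H$ has the sign pattern of Theorem 3.7, and every row of $|H|$ sums to $\Lambda_m$. For $\kappa\ge1/\Lambda_m$, the matrix $\kappa H$ therefore fails to stabilize a periodic plan. Finally, $\Lambda_m>1$ for $m\ge2$, and $\Lambda_2=\sqrt2$. ∎

**Remark 3.2.** The matrix $G=0.6\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}$ has $\rho_2(G)<0.85$ and $\rho(|G|)=1.2$. It satisfies (1.1), yet it makes a periodic plan unstable for every choice of velocities and capacities. In the other direction, suitable multiples of Hadamard matrices stabilize every regular plan, although $\rho(|G|)$ is of order $\sqrt m/\ln m$.

## 4 Feedback Stabilization for the Discretized Model

The upwind scheme replaces each transport delay by an average of delays. Averaging does not increase our seminorms, so the same conditions on $G$ suffice. In this section $\Delta$ refers to the discrete plan, and $E_0$ is formed with the discrete $L^1$-norm.

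**Theorem 4.1.** Assume that $\Gamma_m\rho_2(G)<1$ or $\rho(|G|)<1$. There are $C,c>0$, depending only on $G$, such that for every plan and every mesh with $\max_e\lambda_e\le1$, all solutions of (2.5), (2.6) satisfy
$$|\Delta q^k|+|p^k|+\sup_{n\ge k}\Big|\tau\sum_{i=k}^n\Delta f^i_{\cdot,N-1}\Big|\le CE_0e^{-\nu\tau k},\qquad \nu=\frac c{\overline T+(\sigma+E_0)/\delta}.$$

*Proof.* Define $W^k,Z^k,Y^k$ as in the proof of Theorem 3.5, with $\tau\sum_{i<k}$ in place of the integral. The first two identities in (3.12) remain valid. Moreover, $q_e^{k+1}>0$ implies $g^k_{out,e}=\mu_e$, and $p_e^{k+1}>0$ implies $g^k_{in,e}=0$. The discrete case of Lemma 3.2 thus applies to the same two pairs.

Let $S_1,\dots,S_m$ be independent, where $S_e$ is a sum of $N$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\lambda_e$. In each upwind step, a fraction $\lambda_e$ of the content of a cell advances. Therefore
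$$W_e^k=\mathbb E\,Y_e^{(k-S_e)^+}+\phi_e^k,\qquad \mathrm{TV}_{[k,\infty)}(\phi_e)\le E_0\,\mathbb P(S_e>k), \tag{4.1}$$
where $\phi_e$ is the contribution of the initial flux error.

With (4.1) and Minkowski's inequality, Step 1 of the proof of Theorem 3.5 is unchanged. Step 2 holds for intervals of $\lceil L/\tau\rceil$ time steps. Put $n_0=2\lceil L/\tau\rceil$ and $V^k=[W]_{[k,\infty)}$. As in (3.13), we have $[Y]_{[k+n_0,\infty)}\le\gamma V^k$, and also $[Y]_{[0,\infty)}\le CE_0$. With $S=n_0+\sum_eS_e$, formula (4.1) gives
$$V^k\le\gamma\,\mathbb E\big[V^{k-S}\mathbf 1_{S\le k}\big]+CE_0\,\mathbb P(S>k). \tag{4.2}$$

For $\nu\overline T<1$,
$$\mathbb E\,e^{\nu\tau S_e}=\Big(1-\frac{1-e^{-\nu\tau}}{\lambda_e}\Big)^{-N}\le\Big(1-\frac{\nu T_e}N\Big)^{-N}\le\frac1{1-\nu T_e}.$$
In addition, $\tau n_0\le2L+2\overline T$. For sufficiently small $c=c(G)$, the stated rate therefore satisfies $\mathbb E\,e^{\nu\tau S}\le\gamma^{-1/2}$.

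Put $A_k=\max_{i\le k}e^{\nu\tau i}V^i$. By (4.2) and Markov's inequality, $A_k\le\gamma^{1/2}A_k+CE_0$. Hence $V^k\le CE_0e^{-\nu\tau k}$. The bounds for $\Delta q^k$ and $p^k$ follow as in Step 3 of the continuous proof. ∎

## 5 Conclusion

Recurring queues change the stability threshold of a production network, because they shift errors in time and can undo the cancellations on which the Euclidean dissipativity condition relies. For regular plans and the backlogged linear feedback (2.3), (2.4), the bound on $\rho_2(G)$ that guarantees stabilization drops from one to $(1+o(1))\pi/(2\ln m)$. The sufficient conditions also give mesh-independent decay of the discrete queue errors.

We have not optimized $C_*$, so our estimate improves on the bound $m^{-1/2}$ only for large $m$. The destabilizing plans run close to capacity, and we have not determined the threshold at a fixed lower utilization. The identity $\kappa_m=1/\Lambda_m$ holds for $m=2$, and we leave open whether it holds for all $m$.
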